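# Conic and Linear Formulations for the Stochastic Capacitated Traveling Salesmen Location Problem with Elliptic Service Zones

Claude

*Autonomous unpublished manuscript*

**Abstract** A service zone has to be chosen before the territories of several traveling salesmen are known, and is then enlarged to cover them. The territories are ellipses. If the zone is a circle, two second-order cones per territory give an exact formulation. We ask how many are needed when the shape of the zone is also a decision. We consider any convex cone of elliptic shapes and formulate the covering constraint in the coefficients of the zone, with arbitrary auxiliary variables. If the admissible shapes and the territory are simultaneously diagonalizable, two cones still suffice. Otherwise, $\Theta(\log(1/\varepsilon))$ three-dimensional cones are necessary and sufficient for accuracy $\varepsilon$, while the smallest linear formulation has $(\log(1/\varepsilon))^{2-o(1)}$ inequalities. The last bound also shows that the known extended formulation of the standard four-dimensional cyclic polytope is nearly optimal.

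**Keywords** Facility Location · Service Zone · Second-Order Cone · Extended Formulation

**Mathematics Subject Classification** 90C15 · 90C22 · 90B80 · 52B55

## 1 Introduction

In location–routing problems with random customers, the facility is placed before the routes are known. Simchi-Levi [1] studied the case of several capacitated salesmen. Bertazzi and Maggioni [2] introduced a version with recourse, in which the first decision is a circular *service zone* centred at the facility. In each realization, every salesman works in an ellipse, which we call his *territory*, and the zone is enlarged until it covers all territories. With costs proportional to areas, they obtained a semidefinite model and converted it into a second-order cone model, following [3, 4].

The territories in this model are ellipses, but the zone is a circle. This restriction can be arbitrarily expensive: for a single territory with axis ratio $\sigma$, it multiplies the cost by $\sigma$. We study the following question. *How large must a second-order cone formulation be if the zone may be an ellipse too?*

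The conversion in [2–4] relies on simultaneous diagonalization; see also [5]. Fawzi [6] proved that nonnegative univariate quartics have no exact second-order cone formulation, which excludes one for unrestricted elliptic zones. Averkov [7] extended this obstruction to larger semidefinite blocks. These results concern exact formulations, and the count in [6] grows only as the double logarithm of the number of test points. The approximation bounds in [8, 9] concern matrices of growing order at fixed accuracy.

On the constructive side, Ben-Tal and Nemirovski [10] approximate a three-dimensional second-order cone with $O(\log(1/\varepsilon))$ linear inequalities. Bogomolov et al. [11] multiply formulations of this kind to describe the polytope $\operatorname{conv}\{(i,i^2,i^3,i^4):i=1,\dots,n\}$ with $O(\log^2 n)$ inequalities. They note the absence of a matching lower bound. They also note that, by [12], bounds based on the combinatorial structure alone cannot exceed $O(\log n)$.

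We call a territory *aligned* if its matrix and all admissible shape matrices are simultaneously diagonalizable. We obtain the following sizes for the constraint that the zone covers one territory, to accuracy $\varepsilon$, where $L=\ln(1/\varepsilon)\to\infty$.

| Territory | Second-order cone formulation | Linear formulation |
|---|---|---|
| Aligned | at most 2, exact | $O(L)$ |
| Not aligned | $\Theta(L)$ | $\Omega(L^2/\ln^2L)$ and $O(L^2)$ |

The first row is essentially known, and the upper bounds in the second combine the ideas of [10] and [11]. The main contribution is the two lower bounds, which are new to our knowledge. They apply even if the zone may differ only slightly from a circle. The linear one gives the bound $\Omega(\log^2n/(\log\log n)^2)$ for the polytope of [11].

Section 2 defines the problem. Section 3 deals with second-order cone formulations and Section 4 with linear ones. Section 5 builds the complete two-stage model, and Section 6 concludes.

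## 2 Problem Description

There are $K$ realizations, with probabilities $p_k$, and $N$ salesmen. The territory $E_k^i$ of salesman $i$ in realization $k$ has the form
$$E=\{u\in\mathbb R^2:(u-c)^TH(u-c)\le1\},\qquad H\succ0 .$$
We write $E^\varepsilon$ for $E$ dilated about its centre by the factor $1+\varepsilon$.

Let $\mathcal A$ be a nonempty convex cone of positive definite $2\times2$ matrices, the *admissible shapes*. The service zone is
$$Z(A,b,\gamma)=\{u:u^TAu-2b^Tu+\gamma\le0\},\qquad A\in\mathcal A .$$
The facility is at its centre $\tilde u=A^{-1}b$. Its area is $\pi\rho/\sqrt{\det A}$, where $\rho=b^TA^{-1}b-\gamma\ge0$. In realization $k$, the recourse lowers $\gamma$ to a value $\gamma_k$ for which all $E_k^i$ are covered. We call $(A,b,\gamma,\gamma_1,\dots,\gamma_K)$ a *policy*.

As in Section 4 of [2], costs are proportional to areas. The unit prices are $\alpha/\pi$ in the first stage and $\beta/\pi$ in the second, with $\beta>\alpha>0$. The optimal expected cost is
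$$
\begin{aligned}
z^*=\inf\ &\alpha d+\beta\sum_kp_k(\gamma-\gamma_k)\\
\text{s.t. }&A\in\mathcal A,\quad\det A\ge1,\quad d\ge0,\quad d+\gamma\ge b^TA^{-1}b,\\
&\gamma_k\le\gamma,\quad E_k^i\subseteq Z(A,b,\gamma_k)\quad\text{for all }k,i .
\end{aligned}\tag{1}
$$
Indeed, any policy can be scaled so that $\det A=1$. Conversely, a feasible solution of (1) gives a policy of no greater cost when $\gamma$ is replaced by $\min\{\gamma,b^TA^{-1}b\}$.

Our concern is the $KN$ covering constraints. Let $\mathcal Q=\{(r,v)\in\mathbb R\times\mathbb R^2:\|v\|\le r\}$. A symmetric $2\times2$ matrix $X$ is positive semidefinite exactly when $(X_{11}+X_{22},X_{11}-X_{22},2X_{12})\in\mathcal Q$.

**Definition 2.1** Consider a system in $(A,b,\gamma)$ and any auxiliary variables, made of linear equations and $M$ further constraints. Each of these is a linear inequality or requires an affine function to take its value in $\mathcal Q$. The system is an *$\varepsilon$-formulation of size $M$* for $E$ if, for all $A\in\mathcal A$, $b$ and $\gamma$,
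$$E^\varepsilon\subseteq Z(A,b,\gamma)\ \Longrightarrow\ \text{the system is solvable}\ \Longrightarrow\ E\subseteq Z(A,b,\gamma).$$
We denote the least size by $\operatorname{soc}(\varepsilon)$, and by $\operatorname{lin}(\varepsilon)$ if only linear inequalities are allowed.

A second-order cone of dimension $n\ge3$ splits into $n-2$ copies of $\mathcal Q$. Thus $\operatorname{soc}$ measures total cone dimension, up to a constant factor.

An affine change of the coordinates $u$ acts linearly on $(A,b,\gamma)$. In Sections 3 and 4 we therefore assume that $E$ is the unit disc, with boundary $\Gamma$. We identify a zone with the concave function
$$f(u)=-u^TAu+2b^Tu-\gamma .$$
The zone covers $E$ exactly when $f\ge0$ on $\Gamma$. An identity between quadratic functions on $\Gamma$ amounts to five linear equations.

The territory is *aligned* if $\mathcal A\cup\{H\}$ spans a space of dimension at most two. For $H=I$, this means that one rotation diagonalizes all of $\mathcal A$. For circular zones, every territory is aligned. If $\mathcal A$ consists of all shapes of axis ratio at most $\sigma$, for some $\sigma>1$, then none is.

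## 3 The Approach based on Second-Order Cone Formulations

### 3.1 Construction of the Formulations

We first recall the argument of [3, 5], in the form needed later.

**Theorem 3.1** *If $E$ is aligned, then $\operatorname{soc}(0)\le2$.*

*Proof* Let all $A\in\mathcal A$ be diagonal. We use the system
$$f(u)=\sum_{i=1}^2(u_i,1)X_i(u_i,1)^T\ \text{ on }\Gamma,\qquad X_1,X_2\succeq0. \tag{2}$$
It implies $f\ge0$ on $\Gamma$. Conversely, if $f\ge0$ on $E$, the S-lemma [13] gives $\delta\ge0$ such that $f(u)-\delta(1-\|u\|^2)\ge0$ on $\mathbb R^2$. This function has no term in $u_1u_2$. Hence it is the sum of a nonnegative quadratic in $u_1$ and one in $u_2$, which gives (2). □

Identify $(r,v)$ with the affine function $r+v^Tu$, so that $\mathcal Q$ consists of the affine functions that are nonnegative on $\Gamma$. By [10], for $0<\eta\le1$ there is a cone $P$, the projection of a homogeneous linear system with $m=O(\ln(2/\eta))$ inequalities, such that
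$$\{(r,v):(1+\eta)\|v\|\le r\}\subseteq P\subseteq\mathcal Q. \tag{3}$$
Since $P$ contains no line, its points are linear functions of the slacks of these inequalities. Thus there are affine functions $T_1,\dots,T_m$ and a matrix $G$ with
$$P=\Big\{\sum_jw_jT_j:\ w\ge0,\ Gw=0\Big\}.$$
From now on, $0<\varepsilon\le1$ and $\eta=\varepsilon/28$.

**Lemma 3.1** *Let the zone $f$ cover $E^\varepsilon$, and let $\bar f$ be the mean of $f$ on $\Gamma$. Then $f\ge\varepsilon\bar f/2$ on $E$. Moreover, on $\Gamma$, $f$ is a sum of two products $\ell\ell'$ with $\ell,\ell'\in P$.*

*Proof* Concavity gives $f(0)\ge\bar f\ge0$ and, for $u\in E$,
$$f(u)\ge\frac{f((1+\varepsilon)u)+\varepsilon f(0)}{1+\varepsilon}\ge\frac{\varepsilon\bar f}2 .$$
By the Fejér–Riesz theorem, a nonnegative trigonometric polynomial of degree at most two equals $|q(e^{\mathrm i\theta})|^2$ for a complex polynomial $q$ of degree at most two. Factoring $q$, we obtain $f-\varepsilon\bar f/2=\ell_1\ell_2$ on $\Gamma$, with $\ell_i=(r_i,v_i)\in\mathcal Q$. Taking means gives $\bar f\ge r_1r_2+v_1^Tv_2/2\ge r_1r_2/2$.

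On $\Gamma$ we now have
$$f=(\ell_1+\eta r_1)(\ell_2+\eta r_2)+1\cdot\ell_3,\qquad \ell_3=\tfrac12\varepsilon\bar f-\eta(r_1\ell_2+r_2\ell_1)-\eta^2r_1r_2 .$$
The first three factors belong to $P$ by (3). So does $\ell_3=(r_3,v_3)$, because
$$r_3-(1+\eta)\|v_3\|\ge\tfrac12\varepsilon\bar f-(4\eta+3\eta^2)r_1r_2\ge\tfrac12\varepsilon\bar f-14\eta\bar f=0 .\qquad\square$$

**Theorem 3.2** *For every $\mathcal A$ and $E$, $\operatorname{soc}(\varepsilon)\le m=O(\ln(2/\varepsilon))$, with an absolute constant.*

*Proof* Introduce unknown affine functions $w_1(u),\dots,w_m(u)$ and impose
$$f=\sum_jw_jT_j\ \text{ on }\Gamma,\qquad Gw(u)\equiv0,\qquad w_j\in\mathcal Q\quad(j=1,\dots,m). \tag{4}$$
Fix $u_0\in\Gamma$. Then $w(u_0)\ge0$ and $Gw(u_0)=0$, so $\sum_jw_j(u_0)T_j\in P$. Evaluating this function at $u_0$ gives $f(u_0)\ge0$.

Conversely, let $\ell,\ell'\in P$, and write $\ell=\sum_j\bar w_jT_j$ with $\bar w\ge0$ and $G\bar w=0$. The product $\ell\ell'$ satisfies (4) with $w_j=\bar w_j\ell'\in P$. Solutions of (4) can be added, so Lemma 3.1 completes the proof. □

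### 3.2 A Matching Lower Bound

We test a formulation on zones that almost touch the territory at two points. The next lemma applies the factorization method of [14, 15] to these zones. Inequalities with two contact points also underlie [6].

**Lemma 3.2** *Let $E$ be not aligned. There is a constant $C\ge1$, depending only on $\mathcal A$ and $E$, with the following property. Every $\varepsilon$-formulation of size $M$ yields a function $s$ on $[0,1]^3$ such that*
$$(t-x)^2(t-y)^2\le s(x,y,t)\le C\big((t-x)^2(t-y)^2+\varepsilon\big) \tag{5}$$
*and*
$$s(x,y,t)=\sum_{j=1}^{D}\big(a_j(x,y)^Tg_j(t)\big)^2,\qquad a_j,g_j\in\mathbb R^2, \tag{6}$$
*with $D\le4M+3$. If the formulation is linear, there is also a representation*
$$s(x,y,t)=\sum_{j=1}^{D}a_j(x,y)\,g_j(t),\qquad a_j,g_j\in[0,\infty), \tag{7}$$
*with $D\le M+3$.*

*Proof* Choose $A_0,A_1\in\mathcal A$ such that $A_0,A_1,I$ are linearly independent, and let $e(\varphi)=(\cos\varphi,\sin\varphi)^T$. No matrix of the segment $[A_0,A_1]$ is a multiple of $I$. Each therefore has the form
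$$A=\delta I-\mu\,e(\varphi)e(\varphi)^T,$$
where, by compactness, $\delta$ and $\mu$ lie between two positive constants. The traceless part of $A$ is
$$-\frac\mu2\begin{pmatrix}\cos2\varphi&\sin2\varphi\\ \sin2\varphi&-\cos2\varphi\end{pmatrix}.$$
The traceless parts of $A_0$ and $A_1$ are independent. Hence the angles that occur include an interval $[\varphi_0,\varphi_0+\omega]$ with $0<\omega\le1$.

Given $x,y\in[0,1]$, take the matrix of the segment with $\varphi=\varphi_0+\omega(x+y)/2$, and put
$$f_{xy}(u)=\mu\Big(e(\varphi)^Tu-\cos\frac{\omega(x-y)}2\Big)^2+\delta\big((1+\varepsilon)^2-\|u\|^2\big).$$
This zone has an admissible shape and covers $E^\varepsilon$. At $u_t=e(\varphi_0+\omega t)$,
$$f_{xy}(u_t)=4\mu\sin^2\frac{\omega(t-x)}2\,\sin^2\frac{\omega(t-y)}2+\delta(2\varepsilon+\varepsilon^2).$$
A constant multiple $s$ of this function satisfies (5).

Add the condition $A\in[A_0,A_1]$ to the formulation, at the cost of two inequalities. Write all constraints other than equations as $X_j\succeq0$, with affine blocks $X_j$ of order one or two. Let $\Omega$ be the solution set. For each $t$, the value $f(u_t)$ is a linear function of the variables and is nonnegative on $\Omega$.

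Take a point in the relative interior of $\Omega$. If $X_jv=0$ at this point, then the nonnegative affine function $v^TX_jv$ vanishes on $\Omega$. Hence $X_jv=0$ on the affine hull of $\Omega$. Restricting every block to its range at the chosen point therefore gives a strictly feasible description of $\Omega$ in its affine hull. Conic duality [13] yields $c(t)\ge0$ and $Y_j(t)\succeq0$ such that
$$f(u_t)=c(t)+\sum_j\operatorname{tr}\big(X_jY_j(t)\big)\quad\text{on }\Omega .$$
Evaluate this identity at a solution corresponding to $f_{xy}$. The constant and the blocks of order one each give a product of nonnegative factors, which is also a square as in (6). A block of order two gives four squares, since $\operatorname{tr}(XY)$ is the sum of the squared entries of $X^{1/2}Y^{1/2}$. □

We now show that, if there are few terms, some three points look alike to all of them. A zone that almost touches two of these points must then almost touch the third.

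**Theorem 3.3** *If $E$ is not aligned, then $\operatorname{soc}(\varepsilon)=\Theta(\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof* By Theorem 3.2 and Lemma 3.2, it is enough to bound $D$ in (6) from below.

We first rescale each term, in the spirit of [16]. Project $g_j$ onto the span of the values of $a_j$. Since $s\le2C$, the function $g_j$ is now bounded. Among its values, choose a basis of their span whose volume is at least half the supremum. By Cramer's rule, all coordinates of $g_j(t)$ in this basis have modulus at most 2. The dual coordinates of $a_j$ are values of $a_j^Tg_j$, and so have modulus at most $\sqrt{2C}$. Padding with zeros if necessary, we may assume
$$\|g_j\|\le3,\qquad\|a_j\|\le2\sqrt C .$$

Let $h=\varepsilon^{1/10}\le1/3$. Divide $[0,3]$ into the seven classes
$$[0,h^5],\ (h^5,h^4],\ \dots,\ (h,1],\ (1,3].$$
Two numbers in the same class are both at most $\sqrt\varepsilon$, or have ratio at most $1/h$.

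Suppose that $1/h>7^D(7^D+1)$, and consider the multiples of $h$ in $[0,1]$. At least $7^D+2$ of them agree, for every $j$, in the class of $\|g_j(\cdot)\|$. Let $x$ be one of these. Two of the others, $y$ and $t$, also agree, for every $j$, in the class of the distance from $g_j(\cdot)$ to $\mathbb Rg_j(x)$.

Fix $j$, and write $a=a_j(x,y)$, $g=g_j$ and $\tau=\sqrt{C\varepsilon}$. By (5), $|a^Tg(x)|\le\tau$ and $|a^Tg(y)|\le\tau$. We claim that
$$|a^Tg(t)|\le3\tau/h^2. \tag{8}$$
This is clear if $\|g(t)\|\le\sqrt\varepsilon$. Otherwise, choose orthonormal coordinates in which
$$g(x)=(r,0),\quad g(y)=(p,q),\quad g(t)=(p',q'),\quad a=(a',a''),\quad r>0 .$$
The first agreement gives $|p|,|p'|\le r/h$. Hence $|a'p|,|a'p'|\le\tau/h$, and so $|a''q|\le2\tau/h$. The second agreement gives $|q'|\le\sqrt\varepsilon$ or $|q'|\le|q|/h$. In both cases $|a''q'|\le2\tau/h^2$, which proves (8).

From (5) and (8), $h^4\le s(x,y,t)\le9CDh^6$. We have shown that either $7^D(7^D+1)\ge1/h$ or $D\ge1/(9Ch^2)$. Both alternatives give $D=\Omega(\ln(1/\varepsilon))$. □

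An exact formulation is an $\varepsilon$-formulation for every $\varepsilon$. Thus exact formulations exist for all territories if and only if $\mathcal A$ consists of the multiples of a single matrix.

## 4 The Approach based on Linear Formulations

We first replace the cones of Section 3 by the polyhedral cone $P$.

**Theorem 4.1** *For every $\mathcal A$ and $E$, $\operatorname{lin}(\varepsilon)=O(\ln^2(2/\varepsilon))$. If $E$ is aligned, then $\operatorname{lin}(\varepsilon)=O(\ln(2/\varepsilon))$.*

*Proof* The solution of (4) built in Theorem 3.2 has all $w_j\in P$. Imposing this instead of $w_j\in\mathcal Q$ takes $m^2$ inequalities.

Let $E$ be aligned and let $f$ cover $E^\varepsilon$. By Lemma 3.1, $f-\varepsilon\bar f/2$ has a representation (2). Taking means gives $\operatorname{tr}X_i\le2\bar f$. Since $\sum_i(u_i^2+1)=3$ on $\Gamma$, the matrices $X_i+(\varepsilon\bar f/6)I$ represent $f$. The corresponding points $(r,v)$ satisfy $r\ge(1+\varepsilon/6)\|v\|$, so they lie in $P$. Hence $2m$ inequalities suffice. □

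We now prove that the exponent two is necessary. Every scale of $|t-x|$ requires many terms in (7), because $t$ must be distinguished from every distant $y$. On the other hand, a term is useful on average at only a bounded number of scales.

**Lemma 4.1** *Let $s$ satisfy (5) and (7), and let $L=\ln(1/\varepsilon)$. If $\varepsilon$ is small enough in terms of $C$, then $D\ge c_0L^2/\ln^2L$, where $c_0>0$ is an absolute constant.*

*Proof* We may assume $D\le L^2$. After discarding zero terms and rescaling, $\sup g_j=1$ and $a_j\le2C$. Put
$$h=\varepsilon^{1/10},\qquad\Lambda=L^3,\qquad\nu=\Big\lfloor\frac{\ln(1/h)}{2\ln\Lambda}\Big\rfloor .$$
Then $\Lambda^{-2\nu}\ge h$. For small $\varepsilon$, we also have $\nu\ge1$ and $\Lambda\ge160CD$.

*Step 1: clusters.* For each multiple $z$ of $2h$ in $[0,1-h]$, define the cluster
$$S_z=\Big\{z+\frac h2\sum_{i=0}^{\nu-1}\sigma_i\Lambda^{-2i}:\ \sigma\in\{0,1\}^\nu\Big\}\subseteq[z,z+h].$$
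There are at least $1/(4h)$ clusters. For $x,t\in S_z$, let $i=i(x,t)\le\nu$ be the number of initial digits they share. Then $|x-t|\le h\Lambda^{-2i}$, and $|x-t|\ge h\Lambda^{-2i}/4$ if $x\ne t$.

Let $y$ belong to another cluster, at distance $\xi\ge h$ from $[z,z+h]$, and put $W=h^2\xi^2$. We have $\xi\le|t-y|\le2\xi$ and $W\Lambda^{-4\nu}\ge h^6\ge\varepsilon$. Hence (5) gives
$$s(x,y,t)\le5CW\Lambda^{-4i}, \tag{9}$$
$$s(x,y,t)\ge W\Lambda^{-4i}/16\ge h^6/16\qquad\text{if }x\ne t. \tag{10}$$

*Step 2: active terms.* For $x\in S_z$, let
$$\hat a_j(x)=\min\big\{\Lambda^{-4i(x,t)}/g_j(t):\ t\in S_z,\ g_j(t)>0\big\},$$
with $\hat a_j=0$ if $g_j$ vanishes on $S_z$. Thus
$$\hat a_j(x)g_j(t)\le\Lambda^{-4i(x,t)}\qquad\text{for all }x,t\in S_z. \tag{11}$$
Call $j$ *active* at a pair $x\ne t$ of $S_z$ if $\hat a_j(x)g_j(t)\ge\Lambda^{-4i(x,t)-1}$. This notion does not involve $y$.

By (9), $a_j(x,y)g_j(t)\le5CW\hat a_j(x)g_j(t)$. By (10), the inactive terms therefore contribute at most a fraction $80CD/\Lambda\le1/2$ of $s(x,y,t)$. For every $y$ in another cluster, we obtain
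$$\sum_{j\text{ active at }(x,t)}a_j(x,y)g_j(t)\ge h^6/32. \tag{12}$$

*Step 3: every cluster has a pair with at most $6D/\nu$ active terms.* Give $S_z$ the uniform probability measure. Let $\Pi_i$ be the conditional expectation given the first $i$ digits, and let $\Delta_i=\Pi_{i+1}-\Pi_i$ for $0\le i<\nu$. The $\Delta_i$ are mutually orthogonal projections. Fix $j$ and, for $k,l\in\mathbb Z$, define
$$U_k=\{x\in S_z:\Lambda^k\le\hat a_j(x)<\Lambda^{k+1}\},\qquad V_l=\{t\in S_z:\Lambda^l\le g_j(t)<\Lambda^{l+1}\}.$$
If $j$ is active at $(x,t)\in U_k\times V_l$ and $i(x,t)=i$, then (11) and the definition of activity give
$$k+l\in\{-4i-2,\,-4i-1,\,-4i\}. \tag{13}$$

Let $(i,k,l)$ satisfy (13). By (11), no pair in $U_k\times V_l$ shares its first $i+1$ digits. Hence $\langle\Pi_{i+1}1_{U_k},\Pi_{i+1}1_{V_l}\rangle=0$, and orthogonality gives
$$\langle\Pi_i1_{U_k},\Pi_i1_{V_l}\rangle=-\langle\Delta_i1_{U_k},\Delta_i1_{V_l}\rangle\le\tfrac12\big(\|\Delta_i1_{U_k}\|^2+\|\Delta_i1_{V_l}\|^2\big).$$
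The left side is the probability that a uniform pair with $i(x,t)\ge i$ lies in $U_k\times V_l$. Conditioning on $i(x,t)=i$ at most doubles it.

For given $i$, each $k$ and each $l$ occurs in three solutions of (13). By Bessel's inequality,
$$\sum_{i=0}^{\nu-1}\Pr\big(j\text{ active}\mid i(x,t)=i\big)\le3\sum_{k,i}\|\Delta_i1_{U_k}\|^2+3\sum_{l,i}\|\Delta_i1_{V_l}\|^2\le6,$$
since the sets $U_k$ are disjoint, and so are the sets $V_l$. Summing over $j$ and averaging over $i$ gives a pair $x_z\ne t_z$ in $S_z$ with at most $6D/\nu$ active terms.

*Step 4: counting.* Divide $[0,1]$ into the eleven classes $[0,h^{10}],(h^{10},h^9],\dots,(h,1]$. Label the cluster $S_z$ by the indices $j$ active at $(x_z,t_z)$, each together with the class of $g_j(t_z)$. There are at most $(11D+1)^{6D/\nu}$ labels.

Suppose that distinct clusters $S_z$ and $S_{z'}$ have the same label. Take $x=x_z$, $t=t_z$ and $y=t_{z'}$. For each active $j$, either $g_j(t)\le\varepsilon$ or $g_j(t)\le g_j(y)/h$. Since $a_j\le2C$ and $a_j(x,y)g_j(y)\le s(x,y,y)\le C\varepsilon$, both cases give
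$$a_j(x,y)g_j(t)\le2C\varepsilon/h=2Ch^9 .$$
The sum in (12) is then at most $2CL^2h^9$, which is less than $h^6/32$ for small $\varepsilon$. This contradiction shows that all labels differ. Therefore
$$D\ge\frac{\nu\ln(1/(4h))}{6\ln(11L^2+1)}\ge\frac{c_0L^2}{\ln^2L}.\qquad\square$$

**Theorem 4.2** *If $E$ is not aligned, then, as $\varepsilon\to0$,*
$$\operatorname{lin}(\varepsilon)=\Omega\Big(\frac{\ln^2(1/\varepsilon)}{(\ln\ln(1/\varepsilon))^2}\Big).$$

*Proof* Combine Lemmas 3.2 and 4.1. □

The same lemma applies to the polytope studied in [11].

**Corollary 4.1** *Every linear extended formulation of $\operatorname{conv}\{(i,i^2,i^3,i^4):i=1,\dots,n\}$ has $\Omega(\ln^2n/(\ln\ln n)^2)$ inequalities.*

*Proof* For $x\in[0,1]$, let $\hat x=\max\{1,\lceil nx\rceil\}$. The polynomial
$$q_{xy}(i)=(i-\hat x)(i-\hat x-1)(i-\hat y)(i-\hat y-1)$$
is nonnegative on the integers, so it defines a valid inequality. Given a formulation with $M$ inequalities, linear programming duality expresses $q_{xy}(\hat t)$ in the form (7) with $M+1$ terms.

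Moreover, $n^{-4}q_{xy}(\hat t)$ differs from $(t-x)^2(t-y)^2$ by at most $8/n$. Indeed, both are products of four factors of modulus at most one, and corresponding factors differ by at most $2/n$. Apply Lemma 4.1 to $s=n^{-4}q_{xy}(\hat t)+8/n$, with $\varepsilon=1/n$, $C=16$ and $D=M+2$. □

## 5 The Stochastic Second-Order Cone Model

We finally return to (1). Its first-stage constraint $d+\gamma\ge b^TA^{-1}b$ is a matrix inequality of order three. We show that it can be replaced without any loss, by a number of cones that does not depend on $K$ or $\varepsilon$.

**Theorem 5.1** *Let all shapes be admissible and let $0<\varepsilon\le1$. There is a second-order cone program with*
$$O\big(KN\ln(2/\varepsilon)+N\beta/\alpha\big)$$
*three-dimensional cones and linear inequalities whose optimal value is at most $(1+\varepsilon)^2z^*$. Each of its feasible solutions gives a policy whose cost is at most its objective value.*

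*Proof* Draw $k$ with probability $p_k$, then $i$ uniformly, then a uniform point $Y\in E_k^i$. An affine change of coordinates multiplies all areas by the same factor. We may therefore assume that $Y$ has mean zero and covariance $I$.

Consider a policy with $\det A=1$, and let $\rho_k=b^TA^{-1}b-\gamma_k$. Its cost is at least
$$\alpha\sum_kp_k\rho_k\ge\alpha\,\mathbb E\big[(Y-\tilde u)^TA(Y-\tilde u)\big]\ge\alpha\operatorname{tr}A .$$
If $E_k^i$ has centre $c$ and major semi-axis $\sigma$, its points satisfy
$$\|u\|^2\le(\|c\|+\sigma)^2\le5\big(\|c\|^2+\sigma^2/4\big)\le5\,\mathbb E\big[\|Y\|^2\mid k,i\big].$$
Thus the first-stage choice $(I,0,0)$ costs at most $5N\beta\,\mathbb E\|Y\|^2=10N\beta$. It is therefore enough to consider policies with $\det A=1$ and $\operatorname{tr}A\le\kappa:=10N\beta/\alpha$.

Let $J=\lceil2\kappa\rceil$ and $e_j=e(j\pi/J)$, $j=1,\dots,J$. The positive semidefinite matrices of trace one form a unit disc, in which the $e_je_j^T$ are the vertices of an inscribed regular $J$-gon. The matrix $A/\operatorname{tr}A$ lies at distance
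$$\sqrt{1-4/(\operatorname{tr}A)^2}\le\sqrt{1-4/\kappa^2}\le\cos(\pi/J)$$
from the centre, and hence in the polygon.

Replace the constraint $d+\gamma\ge b^TA^{-1}b$ by
$$A=\sum_j\lambda_je_je_j^T,\quad b=\sum_jy_je_j,\quad d+\gamma=\sum_js_j,\quad\begin{pmatrix}\lambda_j&y_j\\y_j&s_j\end{pmatrix}\succeq0. \tag{14}$$
These conditions make $u^TAu-2b^Tu+d+\gamma$ nonnegative for all $u$, so they imply the original constraint. Conversely, for the shapes just described we can choose $\lambda\ge0$, $y_j=\lambda_je_j^T\tilde u$ and suitable $s_j\ge\lambda_j(e_j^T\tilde u)^2$, because these lower bounds sum to $b^TA^{-1}b$.

The conditions $A\succ0$ and $\det A\ge1$ are equivalent to $\|(A_{11}-A_{22},2A_{12},2)\|\le A_{11}+A_{22}$. Finally, replace each covering constraint by the formulation of Theorem 3.2. The resulting program has the stated size, and its feasible solutions are feasible for (1).

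It remains to bound its value. Take a policy as above and multiply $\rho$ and all $\rho_k$ by $(1+\varepsilon)^2$. The cost is multiplied by the same factor. Write $\|v\|_A^2=v^TAv$, and let $c$ be the centre of $E_k^i$. If $c+v\in E_k^i$, then $\|c\pm v-\tilde u\|_A\le\sqrt{\rho_k}$, so $\|v\|_A\le\sqrt{\rho_k}$. It follows that
$$\|c+(1+\varepsilon)v-\tilde u\|_A\le(1+\varepsilon)\sqrt{\rho_k}.$$
The dilated zones thus cover all $(E_k^i)^\varepsilon$, and the dilated policy is feasible for the program. □

## 6 Conclusions

We asked what happens to the second-order cone model of [2] when the service zone may be an ellipse. An exact formulation of the covering constraint exists precisely for aligned territories. For any other territory, the least number of three-dimensional cones for accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon))$, and the least number of linear inequalities is essentially its square. With area costs, elliptic zones can therefore be optimized to accuracy $\varepsilon$ with logarithmically many cones per territory, plus a first-stage part that is independent of the number of realizations.

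Two points remain open. The bounds for linear formulations differ by a factor $(\log\log(1/\varepsilon))^2$. Also, our lower bounds concern a single covering constraint, and do not determine how much can be saved by sharing auxiliary variables among territories.
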